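# Counterfactuals in factor models with a self-selected treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the potential outcomes of a continuous treatment load on common factors, with loadings that depend on the dose. We ask what can be learned when units choose the dose that is best for them and no instrument is available. Idiosyncratic gains and private costs are random functions of the dose. They are independent of the factors but may depend on each other arbitrarily. We show that, when objectives are single-peaked, the data reveal the tangent lines of the curve traced by the loadings. The loadings at a dose are identified if and only if this curve is not straight near that dose. Under the same condition, the distribution of the potential outcome is identified among those who would choose the dose in some state. With factors estimated by principal components, a least squares estimator recovers $s$-smooth loadings at the rate $T^{-s/(2s+3)}$, which we prove to be minimax optimal. Parametric loadings admit a $\sqrt T$-asymptotically normal estimator.

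## 1 Introduction

We want to recover the potential outcomes of a unit that chooses its own treatment. Following Beyhum (2024), the outcome at date $t\in\{1,\dots,T\}$ under dose $d\in[0,1]$ and an auxiliary panel $x_t\in\mathbb R^L$ satisfy
$$y_t(d)=\lambda(d)^\top f_t+u_t(d),\qquad x_t=\Lambda f_t+e_t,\tag{1}$$
where $f_t\in\mathbb R^R$ contains the factors. We observe $x_t$, the dose $d_t$ and $y_t=y_t(d_t)$. A panel of treated units can be analyzed one unit at a time, so we drop the unit index. An intercept is absorbed in $u_t(d)$.

Beyhum (2024) estimates $\lambda$ under exogeneity of $d_t$ and proposes an external instrument when exogeneity fails. Yet in (1) the return to treatment moves with both $f_t$ and $u_t$, and a unit that knows its return will act on it. We therefore let
$$d_t=\arg\max_{d\in[0,1]}\ \lambda(d)^\top f_t-c_t(d),\tag{2}$$
where $c_t$ is an unobserved private cost, net of whatever the unit knows about $u_t$. The case $c_t=-u_t$ is a Roy model with a continuum of sectors. We call the pair of functions $(u_t,c_t)$ the *type*. It is independent of $f_t$ and may be infinite-dimensional. The dose is then endogenous, and every observable that moves it also enters the outcome. Are the counterfactuals still identified?

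The answer depends on the shape of the *loading curve* $d\mapsto\lambda(d)$. Fix $d$ and move the factors in a direction $a$ orthogonal to $\lambda'(d)$. The marginal return at $d$ does not change, so the types that chose $d$ keep choosing it, and all their outcomes move by $a^\top\lambda(d)$.

A regression conditional on $d_t=d$ does not recover this slope. Conditioning weights each type by the curvature of its objective, and that curvature moves with the factors. However, the weight is affine in the factors. The product of weight and outcome is thus quadratic along $a$, and its leading coefficient does not involve $u_t$. This reveals the part of $\lambda(d)$ orthogonal to $\lambda'(d)$, that is, the tangent line at $d$. A curve that bends is determined by its tangent lines.

**Contributions.** We make this argument precise and show that bending is also necessary (Theorem 1). The same variation removes the curvature weights, which identifies distributions of potential outcomes (Theorem 2). Neither result uses an excluded instrument, a completeness condition or a scalar first-stage error. The factors may vary in an arbitrarily small open set.

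We then construct an estimator and establish the minimax rate $T^{-s/(2s+3)}$ (Theorem 3). With an exogenous dose the rate is $T^{-s/(2s+1)}$, so self-selection makes the problem ill-posed of degree exactly one. For the parametric loadings of Beyhum (2024), we obtain asymptotic normality under that paper's rate condition $\sqrt T/L\to0$ (Theorem 4).

**Related literature.** Factor models for counterfactuals mostly concern binary treatments (Athey et al. 2021; Bai and Wang 2026). For an endogenous continuous treatment, the leading results require an excluded instrument. They also require a scalar first-stage error (Florens et al. 2008; Imbens and Newey 2009; Torgovitsky 2015) or a restriction on a copula (Chernozhukov et al. 2024). With multidimensional first-stage heterogeneity, control functions generally fail (Kasy 2011). Kasy (2014) proposed to rely on monotonicity in the instrument instead, but Hoderlein et al. (2017) showed that this does not identify distributions of potential outcomes. Theorem 2 identifies them with infinite-dimensional heterogeneity in both equations.

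Among results without exclusion restrictions, Escanciano et al. (2016) and Pan et al. (2024) rely on a nonlinear first stage. In our model, $\mathbb P(d_t\le d\mid f_t)$ depends on a single linear index at every dose, which is the case such arguments exclude. D'Haultfœuille et al. (2024) keep a scalar control variable. The Roy and competing risks results of Heckman and Honoré (1990) and Lee and Lewbel (2013) concern finitely many alternatives.

Several ingredients are borrowed. In a Roy model with a nonrandom type, recovering $\lambda$ amounts to Hotelling's lemma. The curvature weights are those of Rice's formula (Azaïs and Wschebor 2009). The estimator builds on density-weighted average derivatives (Powell et al. 1989), average Hessians (Li 1992) and factor proxies with weights independent of the errors (Fan and Liao 2022). To our knowledge, using a second index to remove the curvature weights is new, as is the resulting characterization.

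**Outline.** Section 2 describes the estimators, Section 3 states the results and Section 4 gives extensions. Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the supremum norm and $|A|$ for Lebesgue measure. The space $C_c^k(U)$ contains the $C^k$ functions with compact support in $U$. We set
$$\theta(d)=\frac{\lambda'(d)}{\|\lambda'(d)\|},\quad P(d)=I_R-\theta(d)\theta(d)^\top,\quad \lambda_\perp(d)=P(d)\lambda(d),\quad v_t(d)=\frac{c_t'(d)}{\|\lambda'(d)\|}.$$
The tangent line at $d$ is $\lambda_\perp(d)+\mathbb R\theta(d)$. The curve *bends at* $d$ if $\theta$ is not constant on any neighborhood of $d$.

## 2 Estimation

Let $p$ be the density of $f_t$, and define
$$S_1=3p\nabla p,\qquad S_2=3p\nabla^2p+6\nabla p\nabla p^\top.$$
These satisfy $pS_1=\nabla (p^3)$ and $pS_2=\nabla^2(p^3)$. Under the assumptions of Section 3, Lemma A.1 gives two moment conditions. First, $\mathbb E[S_1(f_t)1\{d_t\le d\}]$ is a nonnegative multiple of $\theta(d)$. Second, for every bounded $\phi$ vanishing at $0$ and $1$,
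$$\mathbb E\Big[\phi(d_t)P(d_t)\big\{S_2(f_t)y_t+S_1(f_t)\lambda(d_t)^\top+\lambda(d_t)S_1(f_t)^\top\big\}P(d_t)\Big]=0.\tag{3}$$
Once $\theta$ is known, (3) is linear in $\lambda$.

Split the dates into four blocks of $n=\lfloor T/4-\sqrt T\rfloor$ consecutive dates, separated by gaps of length $\lceil\sqrt T\rceil$. Let $\mathbb E_j$ be the average over block $j$. Let $K\in C_c^\infty(\mathbb R^R)$ be an even kernel with integral one and vanishing moments of orders $1$ to $2R+3$. Put $b=n^{-1/(4R+7)}$ and $K_b=b^{-R}K(\cdot/b)$.

**Algorithm 1.**

1. Let $\widehat U$ contain the $R$ leading orthonormal eigenvectors of $\mathbb E_1[x_tx_t^\top]$. Set $\widehat f_t=\widehat U^\top x_t/\sqrt L$.
2. Set $\widehat p(f)=\mathbb E_2[K_b(f-\widehat f_t)]$. Obtain $\widehat S_1,\widehat S_2$ by substituting $\widehat p$ for $p$.
3. Set $\widehat m(d)=\mathbb E_3[\widehat S_1(\widehat f_t)1\{d_t\le d\}]$, $\widehat\theta=\widehat m/\|\widehat m\|$ and $\widehat P=I_R-\widehat\theta\widehat\theta^\top$. Where $\widehat m=0$, let $\widehat\theta$ be a fixed unit vector.
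4. For a candidate curve $\ell$, form
$$\widehat\Gamma(\phi,\ell)=\mathbb E_4\Big[\phi(d_t)\widehat P(d_t)\big\{\widehat S_2(\widehat f_t)y_t+\widehat S_1(\widehat f_t)\ell(d_t)^\top+\ell(d_t)\widehat S_1(\widehat f_t)^\top\big\}\widehat P(d_t)\Big],$$
and minimize (4) or (5) below.

Fix a compact interval $I_0\subset(0,1)$ and an interior point $d_0$ of $I_0$.

**Nonparametric loadings.** Let $s>2$ be the smoothness of $\lambda$, $q$ the largest integer strictly below $s$, and $h=T^{-1/(2s+3)}$. Put $\phi_k(d)=((d-d_0)/h)^k1\{|d-d_0|\le h\}$. We minimize
$$\sum_{k=0}^{q+1}\|\widehat\Gamma(\phi_k,\ell)\|^2\quad\text{over}\quad \ell(d)=\ell_0+\int_{d_0}^d\Pi(a)\widehat\theta(a)\,da,\tag{4}$$
where $\ell_0\in\mathbb R^R$ and $\Pi$ is a scalar polynomial of degree at most $q-1$. The estimator $\widehat\lambda(d_0)$ is the minimizing $\ell_0$. Only the speed of the curve is approximated by a polynomial, since its direction can be estimated at the parametric rate.

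**Parametric loadings.** Suppose that $\lambda=B\varphi$, where $\varphi=(1,\varphi_1,\dots,\varphi_J)^\top$ consists of known $C^2$ functions that are linearly independent on $I_0$. The estimator $\widehat B$ minimizes over $\widetilde B$ the criterion
$$\int_{I_0}\Big(\|\widehat P(a)\widetilde B\varphi'(a)\|^2+\|\widehat\Gamma(1_{I_0\cap[0,a]},\widetilde B\varphi)\|^2\Big)da.\tag{5}$$
Both (4) and (5) are linear least squares problems.

## 3 Theory

### 3.1 Assumptions

Identification uses only the first two assumptions.

**Assumption 1.** The vector $f_t$ takes values in an open set $\mathcal F\subset\mathbb R^R$, on which it has a positive density $p$. The type $(u_t,c_t)$ is independent of $f_t$.

**Assumption 2.**

(i) $\lambda$ is $C^2$ and $\lambda'$ does not vanish. Almost surely, $u_t$ is continuous and $c_t$ is $C^2$. Moreover, $\mathbb E\sup_d(|u_t(d)|+|c_t'(d)|)<\infty$.

(ii) Almost surely, for all $d\in[0,1]$ and $f\in\mathcal F$, $c_t'(d)=\lambda'(d)^\top f$ implies $c_t''(d)>\lambda''(d)^\top f$.

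Assumption 1 means that the factors affect the choice only through the return to treatment. Section 4 allows costs to load on the factors too. Assumption 2(ii) makes the objective single-peaked. It holds when the factors are bounded and costs are sufficiently convex. For a curve that bends, it excludes $\mathcal F=\mathbb R^R$. Corner solutions are allowed, and so are discrete or nonrandom types.

*Example.* Let $\lambda(d)=(\sin d,-\cos d)^\top$ and let $\mathcal F$ be the open unit disc. Assumption 2(ii) holds for every random cost with $c_t''\ge1$, whatever its joint law with $u_t$.

For estimation, we let $T,L\to\infty$ with $R\ge2$, $s>2$, $I_0$ and a constant $M$ fixed.

**Assumption 3.**

(i) The process $(f_t,u_t,c_t,e_t)$ is strictly stationary. Its $\beta$- and $\rho$-mixing coefficients at lag $k$ are at most $Me^{-k/M}$.

(ii) $e_t$ has mean zero, is independent of $(f_t,u_t,c_t)$, and satisfies $\mathbb E(a^\top e_t)^4\le M$ for all unit vectors $a$.

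(iii) The eigenvalues of $\Lambda^\top\Lambda/L$ lie in $[1/M,M]$, and $\sqrt T/L\to0$.

**Assumption 4.**

(i) $\mathcal F$ lies in the ball of radius $M$. On $\mathbb R^R$, $p$ has continuous derivatives of orders $0$ to $2R+4$, all bounded by $M$. Assumption 2(ii) holds on the open $1/M$-neighborhood $\mathcal F^+$ of $\mathcal F$.

(ii) The Hölder norm of order $s$ of $\lambda$ is at most $M$, $\|\lambda'\|\ge1/M$, and $\mathbb E\sup_d(u_t(d)^4+c_t''(d)^2)\le M$.

(iii) On $I_0$, both $\|\theta'\|$ and the density of $d_t$ are at least $1/M$.

### 3.2 Identification

Here we treat the factors as observed, since a large auxiliary panel reveals them up to a rotation. A quantity is *identified* if it takes the same value in all models that satisfy (1), (2) and Assumptions 1–2 and generate the given law of $(y_t,d_t,f_t)$.

For $d\in(0,1)$, let $\mathcal C_t(d)=\{v_t(d)\in\theta(d)^\top\mathcal F\}$. This is the event that the type would choose $d$ for some value of the factors. Let $\mathcal D=\{d\in(0,1):\mathbb P(\mathcal C_t(d))>0\}$. Almost surely, $d_t\in\mathcal D\cup\{0,1\}$.

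**Theorem 1.** *Let Assumptions 1–2 hold.*

*(i) The set $\mathcal D$ is open and identified, and $\theta$ and $\lambda_\perp$ are identified on it.*

*(ii) For $d\in\mathcal D$, $\lambda(d)$ is identified if and only if the curve bends at $d$. Wherever $\theta'\ne0$,*
$$\lambda=\lambda_\perp-\frac{\theta'^\top\lambda_\perp'}{\|\theta'\|^2}\,\theta.\tag{6}$$

With one factor, or with loadings linear in $d$, the curve is straight. A polynomial curve that is not contained in a line bends everywhere.

If $\mathbb E[u_t(d)]=0$, the loadings give the date-specific average counterfactual $\mathbb E[y_t(d)\mid f_t]=\lambda(d)^\top f_t$. The next result needs no such normalization.

**Theorem 2.** *Let Assumptions 1–2 hold and let $d\in\mathcal D$. The law of $y_t(d)$ given $f_t$ and $\mathcal C_t(d)$ is identified if and only if the curve bends at $d$. In that case, the law of $(u_t(d),v_t(d))$ is identified on $\mathbb R\times\theta(d)^\top\mathcal F$, and hence so is $\mathbb P(\mathcal C_t(d))$.*

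The types in $\mathcal C_t(d)$ play the role of compliers. They enter with their population frequencies, without weights that depend on how strongly they respond. If $\mathbb P(\mathcal C_t(d))=1$, which the law of the data reveals, we obtain the whole distribution of $y_t(d)$ given $f_t$.

### 3.3 Rates and asymptotic distribution

Let $H=\widehat U^\top\Lambda/\sqrt L$. Since $\widehat f_t$ estimates $Hf_t$, the target for the loadings is $H^{-\top}\lambda$. This rotation cancels in $\lambda(d)^\top f_t$.

**Theorem 3.** *Let $\mathcal P$ be the set of models satisfying Assumptions 1–4.*

*(i) Uniformly over $\mathcal P$,*
$$\|\widehat\lambda(d_0)-H^{-\top}\lambda(d_0)\|=O_P\big(T^{-s/(2s+3)}\big).$$

*(ii) If $M$ is large enough, there is $\epsilon>0$ such that, for all large $T$,*
$$\inf_{\widetilde\lambda}\ \sup_{\mathcal P}\ \mathbb P\big(\|\widetilde\lambda-\lambda(d_0)\|\ge\epsilon T^{-s/(2s+3)}\big)\ge\epsilon.$$
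*The infimum includes estimators that observe the factors. The bound remains true if the data are i.i.d. and $\mathbb E[u_t(d)]=0$ for all $d$.*

**Theorem 4.** *Let Assumptions 1–4 hold, with $\lambda=B\varphi$ and the law of the process $(f_t,u_t,c_t)$ fixed. Suppose that $H$ converges in probability to a nonrandom matrix. Then $\sqrt T\,\mathrm{vec}(\widehat B-H^{-\top}B)$ converges in distribution to a centered Gaussian vector.*

The condition on $H$ is the usual one. Up to a choice of signs, it holds when $(\Lambda^\top\Lambda/L)\mathbb E[f_tf_t^\top]$ has a limit with distinct eigenvalues (Bai 2003).

## 4 Extensions

**Costs that load on the factors.** Suppose that the unit maximizes $\mu(d)^\top f_t-c_t(d)$, where $\mu$ may differ from $\lambda$. Impose Assumption 2 on $\mu$, use $\mu$ to define $\theta$ and $v_t$, and let $\lambda$ be continuous. The proofs of Lemma A.1 and Theorem 1(i) never use $\lambda'\parallel\theta$. The line $\lambda(d)+\mathbb R\theta(d)$ is therefore still identified on $\mathcal D$.

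This is sharp. For any continuous scalar function $\rho$ vanishing at $0$ and $1$, the pair $(\lambda+\rho\theta,\ u_t-\rho v_t)$ generates the same data, because $\theta(d_t)^\top f_t=v_t(d_t)$ at interior doses.

Model (2) adds the restriction $P\lambda_\perp'=-(\theta^\top\lambda)\theta'$. Thus the identified vectors $P\lambda_\perp'$ and $\theta'$ must be collinear, which is a testable implication when $R\ge3$.

**Instruments.** In this larger model, suppose that the first coordinate of $f_t$ is an excluded instrument, so that $\lambda_1\equiv0$. At any $d\in\mathcal D$ with $\theta_1(d)\ne0$, the identified line has exactly one point with first coordinate zero, so $\lambda(d)$ is identified. If also $\theta'(d)\neq0$, the proof of Theorem 2 identifies the law of $y_t(d)$ given $f_t$ and $\mathcal C_t(d)$.

In particular, take $\lambda\equiv0$ and $R=2$. Then $y_t(\cdot)=u_t(\cdot)$ has no factor structure and $f_t$ is a pair of instruments. Two instruments whose relative effect on the marginal objective varies with the dose thus deliver, under our selection model, the type of conclusion sought by Kasy (2014).

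**Average marginal effects.** Beyhum (2024) writes the average marginal effect $\Delta=\mathbb E[y_t'(d_t)]$ as $\mathbb E[\lambda'(d_t)^\top f_t]$. Theorem 1 identifies the latter when the curve bends throughout $\mathcal D$ and doses are interior. The two coincide if $\mathbb E[u_t'(d_t)]=0$, for instance when $u_t$ does not depend on the dose. Without such a restriction, $\Delta$ can be unidentified even though Theorems 1 and 2 apply.

To see this, return to the Example. Let $\varepsilon$ and $\alpha$ be independent and uniform on $[-5,5]$ and $[0,2\pi)$, and set
$$c'(d)=\varepsilon+3d+\sin(d+\alpha),\qquad u^\pm(d)=\pm d^2(1-d)^2\sin(d+\alpha).$$
Let $\omega=d_t+\alpha \bmod 2\pi$. By a change of variables, given $f_t=f$, the pair $(d_t,\omega)$ has density $(3+\cos\omega-\theta'(d)^\top f)/(20\pi)$ for $0<d<1$. This density is even in $\omega$, and $u^\pm$ vanish at the corners. Both signs therefore give the same law of the data. However, $\mathbb E[(u^\pm)'(d_t)]=\pm1/600$.

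## 5 Conclusion

When a unit chooses its dose in response to common factors, the factors can take the place of an instrument exactly where the loading curve bends. The price in estimation is one degree of ill-posedness. We have not studied finite-sample performance, variance estimation or estimation of the distributions in Theorem 2. Identification without single-peaked objectives also remains open.

## References

Athey, S., Bayati, M., Doudchenko, N., Imbens, G. and Khosravi, K. (2021). Matrix completion methods for causal panel data models. *JASA* 116.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bai, J. and Wang, P. (2026). Causal inference using factor models. arXiv:2606.29691.

Beyhum, J. (2024). Counterfactuals in factor models. arXiv:2401.03293.

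Bierens, H. (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions. *JASA* 78.

Chernozhukov, V., Fernández-Val, I., Han, S. and Wüthrich, K. (2024). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.

D'Haultfœuille, X., Hoderlein, S. and Sasaki, Y. (2024). Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics* 240.

Escanciano, J. C., Jacho-Chávez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *JASA* 117.

Florens, J.-P., Heckman, J., Meghir, C. and Vytlacil, E. (2008). Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects. *Econometrica* 76.

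Heckman, J. and Honoré, B. (1990). The empirical content of the Roy model. *Econometrica* 58.

Hoderlein, S., Holzmann, H., Kasy, M. and Meister, A. (2017). Corrigendum: Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies* 84.

Ibragimov, I. (1975). A note on the central limit theorems for dependent random variables. *Theory of Probability and Its Applications* 20.

Imbens, G. and Newey, W. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

Kasy, M. (2011). Identification in triangular systems using control functions. *Econometric Theory* 27.

Kasy, M. (2014). Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies* 81.

Lee, S. and Lewbel, A. (2013). Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory* 29.

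Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction. *JASA* 87.

Pan, Z., Wang, Z., Zhang, J. and Zhou, Y. (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Powell, J., Stock, J. and Stoker, T. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

# Appendix

## A Preliminaries

Let $\mathcal O$ be an open set on which Assumption 2(ii) holds. We take $\mathcal O=\mathcal F$ for identification and $\mathcal O=\mathcal F^+$ for estimation. For a type $(u,c)$, let $D(f)$ be the dose chosen at $f\in\mathcal O$ and let $Y(f)=\lambda(D(f))^\top f+u(D(f))$. Define
$$\mathcal H(d)=\{f\in\mathbb R^R:\theta(d)^\top f=v(d)\},\qquad \kappa(d,f)=v'(d)-\theta'(d)^\top f.$$
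On $\mathcal H(d)\cap\mathcal O$, we have $\kappa=(c''-\lambda''^\top f)/\|\lambda'\|>0$. Hence $d\mapsto v(d)-\theta(d)^\top f$ has at most one zero, and crosses upward there. The maximizer is therefore unique, and for $d\in(0,1)$,
$$D(f)\le d\iff\theta(d)^\top f\le v(d),\qquad D(f)=d\iff f\in\mathcal H(d).\tag{7}$$
By the implicit function theorem, $D$ is $C^1$ on the open set $\{0<D<1\}$, with $\nabla D=\theta(D)/\kappa(D,f)$. The coarea formula gives, for nonnegative or integrable $\Psi$,
$$\int_{\{0<D<1\}}\Psi(D(f),f)\,df=\int_0^1\int_{\mathcal H(a)\cap\mathcal O}\Psi(a,f)\,\kappa(a,f)\,d\sigma(f)\,da,\tag{8}$$
where $\sigma$ is surface measure.

For a function $\zeta$ of $f$ and the type, write $\langle\zeta\rangle=\mathbb E\int_{\mathcal O}\zeta\,df$, where the expectation is over the type only. For $W\in C_c^2(\mathcal O)$, let
$$\overline W(d)=\int_{\mathcal H(d)}W\,d\sigma,\qquad w(d)=\mathbb E[\overline W(d)].$$
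The random function $\overline W$ is continuous and bounded by a constant, so $w$ is continuous.

**Lemma A.1.** *Let $W\in C_c^2(\mathcal O)$ and $d\in(0,1)$. Let $\phi,\psi$ be bounded and measurable, with $\phi(0)=\phi(1)=0$. Then:*

*(i) $\langle1\{D\le d\}\nabla W\rangle=w(d)\theta(d)$.*

*(ii) $\langle\phi(D)\psi(u(D))P(D)\nabla W\rangle=\int_0^1\phi(a)\,\mathbb E[\psi(u(a))\overline W(a)]\,\theta'(a)\,da$.*

*(iii) $\langle\phi(D)\,Y\,P(D)\nabla^2W\,P(D)\rangle=-\int_0^1\phi\,w\,(\theta'\lambda_\perp^\top+\lambda_\perp\theta'^\top)$.*

*(iv) If $\theta'=0$ wherever $\phi\ne0$, then $\langle\phi(D)\,Y\,P(D)\nabla W\rangle=-\langle\phi(D)\lambda_\perp(D)W\rangle$.*

**Proof.** Fix the type. By (7) and the divergence theorem on a half-space, $\int1\{D\le d\}\nabla W=\overline W(d)\theta(d)$.

For the other statements, apply (8). On $\mathcal H(a)$, the operator $P(a)\nabla$ is the tangential gradient, so we can integrate by parts without boundary terms. Both $\kappa(a,\cdot)$ and $Y_a(f)=\lambda(a)^\top f+u(a)$ are affine, with tangential gradients $-\theta'(a)$ and $\lambda_\perp(a)$. Therefore
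$$\int_{\mathcal H(a)}\kappa\,P\nabla W\,d\sigma=\overline W\theta',\qquad \int_{\mathcal H(a)}Y_a\kappa\,P\nabla^2W\,P\,d\sigma=-\overline W\,(\theta'\lambda_\perp^\top+\lambda_\perp\theta'^\top).$$
If $\theta'(a)=0$, we also have $\int_{\mathcal H(a)}Y_a\kappa\,P\nabla W\,d\sigma=-\lambda_\perp\int_{\mathcal H(a)}\kappa W\,d\sigma$. Integrate over $a$ and take expectations, which exist because $\mathbb E\sup|u|<\infty$. ∎

Under Assumption 4, taking $W=p^3$ gives the two moment conditions of Section 2.

## B Proofs of Theorems 1 and 2

For $W\in C_c^2(\mathcal F)$, independence gives
$$\langle\Psi(Y,D,f)W\rangle=\mathbb E[\Psi(y_t,d_t,f_t)W(f_t)/p(f_t)],$$
and similarly for derivatives of $W$. Such brackets are therefore identified whenever $\Psi$ is.

**Proof of Theorem 1(i).** For $W\ge0$, we have $\overline W(d)>0$ exactly when $\mathcal H(d)$ meets $\{W>0\}$. Countably many such sets cover $\mathcal F$. Hence $\mathcal D$ is the union, over $W\geq0$, of the open sets $\{d\in(0,1):w(d)>0\}$. Formula (8) gives $\mathbb P(d_t\in(0,1)\setminus\mathcal D)=0$. Lemma A.1(i) identifies each such $w$, hence $\mathcal D$, and also $\theta$ on $\mathcal D$.

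As $\phi$ varies, Lemma A.1(iii) identifies the continuous function $N=\theta'\lambda_\perp^\top+\lambda_\perp\theta'^\top$ on $\mathcal D$. Where $\theta'\ne0$, this gives
$$\lambda_\perp=\big(N-\tfrac12\mathrm{tr}(N)I_R\big)\theta'/\|\theta'\|^2.$$
Now consider an open subinterval of $\mathcal D$ on which $\theta'=0$. There, Lemma A.1(iv) identifies $\lambda_\perp$ almost everywhere for the measure $A\mapsto\langle1_A(D)W\rangle$. By (8), this measure charges every nonempty open subset of $\{w>0\}$, so $\lambda_\perp$ is identified on the interval.

The two cases cover a dense subset of $\mathcal D$, and continuity completes the proof. ∎

**Proof of Theorem 1(ii).** Differentiate $\lambda_\perp=\lambda-(\theta^\top\lambda)\theta$. Since $\theta'$ is orthogonal to $\theta$ and $\lambda'$, we get $\theta'^\top\lambda_\perp'=-(\theta^\top\lambda)\|\theta'\|^2$, which is (6). So $\lambda$ is identified on $U=\mathcal D\cap\{\theta'\ne0\}$. If the curve bends at $d\in\mathcal D$, then $d$ is in the closure of $U$, and $\lambda(d)$ is identified by continuity.

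Conversely, suppose that $\theta$ is constant on an open interval $V\subset(0,1)$ containing $d$. Choose $\rho\in C_c^\infty(V)$ with $\rho(d)\ne0$ and $|\rho'|<\|\lambda'\|$. Define
$$\widetilde\lambda=\lambda+\rho\theta,\qquad \widetilde c_t(a)=\int_0^a(\|\lambda'\|+\rho')v_t,\qquad \widetilde u_t=u_t-\rho v_t.\tag{9}$$
Then $\widetilde\lambda'=(\|\lambda'\|+\rho')\theta$, so the new model has the same $\theta$ and $v_t$. It satisfies Assumptions 1–2 and produces the same dose. Its outcome differs from $y_t$ by $\rho(d_t)\{\theta(d_t)^\top f_t-v_t(d_t)\}$, which is zero by (7). Yet $\widetilde\lambda(d)\ne\lambda(d)$. ∎

**Proof of Theorem 2.** When $D\in U$, the quantity $u(D)=Y-\lambda(D)^\top f$ is an identified function of $(Y,D,f)$. Let $\psi$ be bounded and continuous. Lemma A.1(ii) identifies the continuous function $a\mapsto\mathbb E[\psi(u(a))\overline W(a)]$ on $U$, and hence at every $d\in\mathcal D$ where the curve bends.

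Fix such a $d$ and a point $f_0\in\mathcal F$. Take $W(f)=g(\theta(d)^\top f)\,g_\perp(P(d)f)$. Here $g$ and $g_\perp$ are smooth with small supports around $\theta(d)^\top f_0$ and $P(d)f_0$, and $g_\perp$ integrates to one on $\theta(d)^\perp$. Then $W\in C_c^\infty(\mathcal F)$ and $\overline W(d)=g(v(d))$.

By a partition of unity, $\mathbb E[\psi(u(d))g(v(d))]$ is identified for all $g\in C_c^\infty(\theta(d)^\top\mathcal F)$. This determines the law of $(u(d),v(d))$ on $\mathbb R\times\theta(d)^\top\mathcal F$. Together with $\lambda(d)$ and independence, it determines the law of $y_t(d)$ given $f_t$ and $\mathcal C_t(d)$.

If the curve does not bend at $d$, then (9) changes the slope in $f$ of $\mathbb E[y_t(d)\mid f_t=f,\mathcal C_t(d)]$ without changing the data. ∎

## C Useful lemmas on the estimators

Assumptions 1–4 are in force, and $C$ denotes constants that are uniform over $\mathcal P$. By $\beta$-mixing, the joint law of the four blocks is within total variation distance $3Me^{-\sqrt T/M}$ of the product of their laws. We may therefore treat the blocks as independent. Write $\mathbb G_j=\mathbb E_j-\mathbb E$. By $\rho$-mixing, every square-integrable function $Z_t$ of the date-$t$ variables satisfies
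$$\mathbb E\|\mathbb G_jZ_t\|^2\le C\,\mathbb E\|Z_t\|^2/n.\tag{10}$$

**Lemma C.1.** *With probability tending to one, the singular values of $H$ lie in $[1/C,C]$.*

**Proof.** The density $p$ is bounded and has bounded support, so $\mathbb E[f_tf_t^\top]\succeq I_R/C$. Hence $\Sigma=\Lambda\mathbb E[f_tf_t^\top]\Lambda^\top$ has rank $R$, and its nonzero eigenvalues are at least $L/C$. Since $\mathbb E\|x_t\|^4\le CL^2$ and $\mathbb E[e_te_t^\top]\preceq CI_L$, (10) shows that $\mathbb E_1[x_tx_t^\top]-\Sigma$ has operator norm $O_P(L/\sqrt n+1)=o_P(L)$. By the Davis–Kahan theorem, the principal angles between the column spaces of $\widehat U$ and $\Lambda$ tend to zero. Assumption 3(iii) gives the result. ∎

From now on we condition on the first block and on this event, and rename $(Hf_t,H^{-\top}\lambda)$ as $(f_t,\lambda)$. Assumptions 1, 2 and 4 still hold, with a larger $M$. On the other blocks, $\widehat f_t=f_t+\xi_t$, where $\xi_t=\widehat U^\top e_t/\sqrt L$ has mean zero, is independent of $(f_t,u_t,c_t)$ and satisfies $\mathbb E\|\xi_t\|^4\le C/L^2$.

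On $\mathcal H(a)\cap\mathcal F^+$, we have $\kappa\le C(1+|c''(a)|)$. Thus (8) and Assumption 4(ii) give
$$\langle1_A(D)(1+Y^2)\rangle\le C|A|\quad\text{for Borel }A\subset(0,1).\tag{11}$$
Let $W=p^3$ and $\widehat W=\widehat p^{\,3}$, with associated functions $w$ and $\widehat w$. By (8) and Hölder's inequality, the density of $d_t$ at $a$ is $\mathbb E\int_{\mathcal H(a)}p\kappa\,d\sigma\le Cw(a)^{1/3}$. Hence $w\ge1/C$ on $I_0$.

**Lemma C.2.** *Let $\mathcal E$ be the event that $\widehat p\in C_c^\infty(\mathcal F^+)$ and $\|\partial^\alpha(\widehat p-p)\|_\infty\le b^{R+3-|\alpha|}$ for all multi-indices with $|\alpha|\le4$. Then $\mathbb P(\mathcal E)\to1$. Moreover, $\|\mathbb E\widehat p-p\|_\infty=o(n^{-1/2})$.*

**Proof.** Note that $n^{-1/2}=b^{2R+7/2}$ and $1/L=o(n^{-1/2})$. The density of $\widehat f_t$ is $\mathbb E\,p(\cdot-\xi_t)$. Taylor expansions in $\xi_t$ and in the argument of the kernel give
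$$\|\partial^\alpha(\mathbb E\widehat p-p)\|_\infty\le C(b^{2R+4-|\alpha|}+1/L).$$
As in Bierens (1983), Fourier inversion and (10), applied to $\exp(\mathrm i\tau^\top\widehat f_t)$, give
$$\mathbb E\|\partial^\alpha(\widehat p-\mathbb E\widehat p)\|_\infty\le Cn^{-1/2}b^{-R-|\alpha|}=Cb^{R+7/2-|\alpha|}.$$
Markov's inequality yields the derivative bounds. Finally, $\max_t\|\xi_t\|=o_P(1)$ on the second block because $n/L^2\to0$. This gives the claim about the support. ∎

On $\mathcal E$, each $\widehat S_i$ has bounded derivatives up to order two, and $\|\widehat S_i-S_i\|_\infty\le Cb^{R+1}$. Also $\|\widehat w-w\|_\infty\le Cb^{R+3}$, so $\widehat w\ge1/C$ on $I_0$ for large $T$.

We write $X=O_2(a)$ if $\mathbb E[1_{\mathcal E}\|X\|^2]\le Ca^2$. We write $X=o_2(a)$ if $C$ can be replaced by a sequence tending to zero.

**Lemma C.3.** *Let $\zeta$ be a nonrandom scalar function of $f$ and the type, with $\langle\zeta^2\rangle\le\nu^2$. Let $Z_t$ be its value at date $t$, and let $\bar\zeta(f)$ be its mean over types. For $i\in\{1,2\}$ and $j\in\{3,4\}$, uniformly in $\zeta$,*
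$$\mathbb E_j[\widehat S_i(\widehat f_t)Z_t]=\langle\zeta\nabla^i\widehat W\rangle+\mathbb G_j[S_i(f_t)Z_t]-\mathbb G_2\big[(K_b*(S_i\bar\zeta))(\widehat f_t)\big]+o_2(\nu/\sqrt n).$$
*Both centered averages are $O_2(\nu/\sqrt n)$.*

**Proof.** Condition on the second block and on $\mathcal E$. We have
$$\mathbb E\|(\widehat S_i(\widehat f_t)-S_i(f_t))Z_t\|^2\le C(b^{2R+2}+1/L)\nu^2.$$
By (10), the left-hand side of the lemma thus equals its conditional mean plus $\mathbb G_j[S_i(f_t)Z_t]+o_2(\nu/\sqrt n)$.

A second-order expansion in $\xi_t$ shows that the conditional mean is $\int\widehat S_i\bar\zeta p+O(\nu/L)$. Since $\widehat p\,\widehat S_i=\nabla^i\widehat W$,
$$\int\widehat S_i\bar\zeta p=\langle\zeta\nabla^i\widehat W\rangle-\int S_i\bar\zeta(\widehat p-p)-\int(\widehat S_i-S_i)\bar\zeta(\widehat p-p).$$
The last integral is $O(\nu b^{2R+4})=o(\nu/\sqrt n)$. By Lemma C.2, replacing $p$ by $\mathbb E\widehat p$ in the middle term costs $o(\nu/\sqrt n)$. This turns it into the $\mathbb G_2$ term.

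The final claim follows from (10), the boundedness of the densities of $f_t$ and $\widehat f_t$, and Young's convolution inequality. ∎

Let $\widehat A(\phi,\delta)=\widehat\Gamma(\phi,\lambda+\delta)-\widehat\Gamma(\phi,\lambda)$, which is linear in the curve $\delta$.

**Lemma C.4.**

*(i) Uniformly in $d\in I_0$, both $\varrho(d)=\widehat m(d)-\widehat w(d)\theta(d)$ and $\widehat\theta(d)-\theta(d)$ are $O_2(n^{-1/2})$. On $\mathcal E$, $\widehat\theta-\theta=P\varrho/\widehat w+O(\|\varrho\|^2)$.*

*(ii) Let $I\subset I_0$ be an interval. Uniformly over nonrandom $\phi$ with $|\phi|\le1_I$ and nonrandom bounded $\delta$, we have $\widehat\Gamma(\phi,\lambda)=O_2(\sqrt{|I|/n})$ and*
$$\widehat A(\phi,\delta)=\int\phi\,\widehat w\,(\theta'\delta^\top P+P\delta\theta'^\top)+O_2\Big(\sup_I\|\delta\|\sqrt{|I|/n}\Big).$$

**Proof.** (i) Lemma C.3 with $\zeta=1\{D\le d\}$ and Lemma A.1(i) give the bound on $\varrho$. The rest follows by expanding $m\mapsto m/\|m\|$ at $\widehat w\theta$ when $\|\varrho\|\le\widehat w/2$. When $\|\varrho\|>\widehat w/2$, the bounds hold because $\|\widehat\theta-\theta\|\le2$ and $\widehat w\geq1/C$.

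(ii) On $\mathcal E$, replacing $\widehat P$ by $P$ in $\widehat\Gamma(\phi,\lambda)$ costs at most
$$C\,\mathbb E_4\big[1_I(d_t)\|\widehat\theta(d_t)-\theta(d_t)\|(1+|y_t|)\big].$$
By Jensen's inequality and (11), the second moment of this quantity given the first three blocks is at most $C\int_I\|\widehat\theta-\theta\|^2$. It is therefore $O_2(\sqrt{|I|/n})$.

After the replacement, apply Lemma C.3 entry by entry, with $\nu^2\le C|I|$ by (11). The bracket terms sum to zero by Lemma A.1(ii)–(iii) for $\widehat W$. The proof for $\widehat A$ is the same, and Lemma A.1(ii) gives its leading term. ∎

## D Proof of Theorem 3

**Proof of (i).** Let $I=[d_0-h,d_0+h]$ and $z=(d-d_0)/h$. For $\beta=(\beta_\perp,\beta_0,\dots,\beta_q)$ with $\beta_\perp\perp\theta(d_0)$, define
$$\ell_\beta(d)=\beta_\perp+\frac{\beta_0}{h}\theta(d_0)+\frac1{h^2}\int_{d_0}^d\sum_{j=1}^q\beta_j\Big(\frac{a-d_0}h\Big)^{j-1}\theta(a)\,da.$$
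Let $\widehat\ell_\beta$ be the same curve with $\widehat\theta$ in place of $\theta$ inside the integral. The curves $\widehat\ell_\beta$ are exactly the candidates in (4). Let $G(\beta)$ stack the matrices $h^{-1}\widehat\Gamma(\phi_k,\widehat\ell_\beta)$. The map $G$ is affine, and the estimator corresponds to a minimizer $\widehat\beta$ of $\|G\|$.

We use two bounds:
$$\int_I\|\widehat\theta-\theta\|=O_P(h/\sqrt n),\qquad \|h^{-1}\widehat A(\phi_k,\delta)\|\le O_P(1)\sup_I\|\delta\|.\tag{12}$$
The first follows from Lemma C.4(i). The second holds simultaneously for all $\delta$, because $\mathbb E_4[1_I(d_t)]=O_P(h)$.

*The linear part of $G$.* Since $s>2$, we have $P(d)\theta(a)=(a-d)\theta'(d_0)+o(h)$, uniformly over $a,d\in I$ and over $\mathcal P$. Hence $P(d)\ell_\beta(d)=Q_\beta(z)+o(\|\beta\|)$, where
$$Q_\beta(z)=\beta_\perp-\theta'(d_0)\Big(\beta_0z+\sum_{j=1}^q\frac{\beta_jz^{j+1}}{j(j+1)}\Big).$$
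Moreover, $\sup_I\|\ell_\beta\|\le C\|\beta\|/h$ and $\sup_I\|\widehat\ell_\beta-\ell_\beta\|=O_P(h^{-1}n^{-1/2})\|\beta\|$. Apply (12) and Lemma C.4(ii) to a basis of the parameter space. Since $nh^3\to\infty$, we obtain, uniformly in $\beta$,
$$h^{-1}\widehat A(\phi_k,\widehat\ell_\beta)=\int_{-1}^1z^k\,\widehat w(d_0+hz)\big\{\theta'(d_0)Q_\beta(z)^\top+Q_\beta(z)\theta'(d_0)^\top\big\}dz+o_P(1)\|\beta\|.$$
The matrix in braces is a polynomial of degree at most $q+1$. Its coefficient vector has norm at least $\|\beta\|/C$, because $\|\theta'(d_0)\|\ge1/C$ and $\|a_1a_2^\top+a_2a_1^\top\|\ge\|a_1\|\|a_2\|$. The Gram matrix of $1,\dots,z^{q+1}$ with weight $\widehat w\ge1/C$ has eigenvalues at least $1/C$. Thus, with probability tending to one,
$$\|G(\beta)-G(\widetilde\beta)\|\ge\|\beta-\widetilde\beta\|/C\quad\text{for all }\beta,\widetilde\beta.\tag{13}$$

*The value of $G$ near the truth.* Let $\Pi^*$ be the Taylor polynomial of degree $q-1$ of $\|\lambda'\|$ at $d_0$. Let $\beta^*$ correspond to $\ell_0=\lambda(d_0)$ and $\Pi=\Pi^*$. Then
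$$\widehat\ell_{\beta^*}(d)-\lambda(d)=\int_{d_0}^d\Pi^*(\widehat\theta-\theta)+r(d),\qquad r(d)=\int_{d_0}^d(\Pi^*-\|\lambda'\|)\theta.$$
The first term is $O_P(h/\sqrt n)$ uniformly on $I$. The Taylor error is $O(h^{s-1})$, so $\sup_I\|r\|\le Ch^s$. Since $\|P(d)\theta(a)\|\le Ch$ on $I$, we gain one order after projection: $\sup_I\|Pr\|\le Ch^{s+1}$. Lemma C.4(ii) and (12) now give
$$\|G(\beta^*)\|=O_P\big((nh)^{-1/2}+h^{s+1}\big)=O_P(h^{s+1}).$$
By (13) and $\|G(\widehat\beta)\|\le\|G(\beta^*)\|$, we have $\|\widehat\beta-\beta^*\|=O_P(h^{s+1})$. Finally,
$$\|\widehat\lambda(d_0)-\lambda(d_0)\|\le\|\widehat\beta-\beta^*\|/h=O_P(h^s).\qquad∎$$

**Proof of (ii).** We construct two i.i.d. models. They share the auxiliary panel and a smooth density $p$, with $\mathcal F$ the open ball of radius $1/2$. Let $\varepsilon_t,\eta_t$ be independent standard normal variables, independent of $(f_t,e_t)$. The first model is
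$$\lambda(d)=(\sin d,-\cos d,0,\dots,0)^\top,\qquad c_t'(d)=\varepsilon_t+2(d-d_0),\qquad u_t(d)=\eta_t.$$
Here $\|\lambda'\|=\|\theta'\|=1$ and $\theta''=-\theta$. On the unit ball, $1\le\kappa\le3$. The density of $d_t$ on $(0,1)$ is bounded above and away from zero.

Take $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0'(0)=1$, and set $\chi(d)=h^{s+1}\chi_0((d-d_0)/h)$. The second model is
$$\widetilde\lambda=\lambda+\chi\theta'-\chi'\theta,\qquad \widetilde c_t'=(1-\chi-\chi'')c_t',\qquad \widetilde u_t=\eta_t+\chi'\varepsilon_t.$$
Direct differentiation gives $\widetilde\lambda'=(1-\chi-\chi'')\theta$. For small $h$, the two models thus have the same $\theta$, $v_t$ and $d_t$. The Hölder norm of order $s$ of $\widetilde\lambda$ is bounded, so both models belong to $\mathcal P$ for large $M$. In both, the errors have mean zero at every dose.

At an interior dose, $\theta(d_t)^\top f_t=\varepsilon_t+2(d_t-d_0)$. Therefore
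$$\widetilde y_t-y_t=\chi(d_t)\theta'(d_t)^\top f_t-2\chi'(d_t)(d_t-d_0).$$
This is a function of $(d_t,f_t)$, bounded in absolute value by $Ch^{s+1}1_I(d_t)$. Given $(d_t,f_t,x_t)$, both outcomes are normal with unit variance. The Kullback–Leibler divergence between the two samples, factors included, is thus at most $CTh^{2s+3}=C$.

Every test between the two models then has maximal error probability at least $e^{-C}/4$ (Tsybakov 2009, Theorem 2.2). Since $\|\widetilde\lambda(d_0)-\lambda(d_0)\|\ge|\chi'(d_0)|=h^s$, the claim follows. ∎

## E Proof of Theorem 4

We keep the conventions of Appendix C. Arguing along subsequences, we may treat $H$ as a convergent nonrandom sequence. The population objects below depend continuously on $H$, in $L^2$ in the case of functions.

The criterion (5) is the squared $L^2(I_0)$ norm of $\widehat r+\widehat{\mathcal A}(\widetilde B-B)$. With $\phi^a=1_{I_0\cap[0,a]}$, the two terms are given by
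$$\widehat r(a)=\big(\widehat P(a)\lambda'(a),\ \widehat\Gamma(\phi^a,\lambda)\big),\qquad \widehat{\mathcal A}(V)(a)=\big(\widehat P(a)V\varphi'(a),\ \widehat A(\phi^a,V\varphi)\big).$$
By Lemma C.4, $\|\widehat r\|_{L^2}=O_P(n^{-1/2})$ and $\widehat{\mathcal A}=\mathcal A+o_P(1)$. Here, for $\delta=V\varphi$,
$$\mathcal A(V)(a)=\Big(P(a)\delta'(a),\ \int\phi^a w\,(\theta'\delta^\top P+P\delta\theta'^\top)\Big).$$

The map $\mathcal A$ is injective for every invertible $H$, including the limit. Indeed, if its second component vanishes, then $P\delta=0$ on $I_0$, so $\delta=\rho\theta$ for a scalar function $\rho$. The first component is then $\rho\theta'$. If it also vanishes, then $\delta=0$ on $I_0$, and $V=0$. It follows that
$$\widehat B-B=-(\mathcal A^*\mathcal A)^{-1}\mathcal A^*\widehat r+o_P(n^{-1/2}).\tag{14}$$

Call a statistic *asymptotically linear* if it equals $\sum_{j=2}^4\mathbb G_j[\psi_j(f_t,u_t,c_t)]+o_P(n^{-1/2})$ for fixed square-integrable $\psi_j$. By Fubini's theorem, each entry of $\mathcal A^*\widehat r$ is a finite sum of terms of two kinds: integrals $\int_{I_0}g^\top\widehat P\lambda'$, and entries of $\widehat\Gamma(\phi,\lambda)$. The weights $g$ and $\phi$ are bounded, nonrandom and supported in $I_0$. We show that both kinds are asymptotically linear.

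First, for any $\zeta$ that converges in $L^2$, the centered averages in Lemma C.3 are asymptotically linear. This follows from (10), since $K_b$ is an approximate identity, $\xi_t\to0$ in probability, and translation is continuous in $L^2(\mathbb R^R)$.

Next, Lemma C.4(i) and $P\varrho=P\widehat m$ give
$$\int_{I_0}g^\top(\widehat\theta-\theta)=\mathbb E_3\Big[\widehat S_1(\widehat f_t)^\top\int_{I_0}\frac{P(a)g(a)}{w(a)}1\{d_t\le a\}\,da\Big]+o_P(n^{-1/2}).$$
This is asymptotically linear by Lemma C.3, whose bracket term vanishes by Lemma A.1(i). We also have
$$\widehat P-P=-(\widehat\theta-\theta)\theta^\top-\theta(\widehat\theta-\theta)^\top+O(\|\widehat\theta-\theta\|^2).$$
So integrals of $\widehat P-P$ against bounded weights are asymptotically linear. Since $P\lambda'=0$, this covers the terms of the first kind.

Finally, $\widehat\Gamma(\phi,\lambda)$ with $P$ in place of $\widehat P$ is asymptotically linear by Lemmas C.3 and A.1. Consider the error made by this replacement, given the first three blocks. By (10) and (11), its variance is at most $Cn^{-1}\int_{I_0}\|\widehat\theta-\theta\|^2=O_P(n^{-2})$. Its mean is
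$$\int\phi\,\{(\widehat P-P)ZP+PZ(\widehat P-P)\}+O\Big(\int_{I_0}\|\widehat\theta-\theta\|^2+(b^{R+1}+L^{-1/2})\int_{I_0}\|\widehat\theta-\theta\|\Big),$$
where $Z$ is the density on $I_0$ of the matrix-valued measure
$$A\mapsto\mathbb E\big[1_A(d_t)\{S_2(f_t)y_t+S_1(f_t)\lambda(d_t)^\top+\lambda(d_t)S_1(f_t)^\top\}\big].$$
By (11), $Z$ is bounded. The leading term is therefore asymptotically linear, and the remainder is $o_P(n^{-1/2})$. This covers the terms of the second kind.

By (14), $\widehat B-B$ is asymptotically linear. Each $\sqrt n\,\mathbb G_j[\psi_j]$ converges to a centered, possibly degenerate, Gaussian vector. This is the central limit theorem of Ibragimov (1975) for stationary sequences with finite variance whose $\rho$-mixing coefficients are summable along the lags $2^k$. The blocks are independent and $T/n\to4$, which completes the proof. ∎
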